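# When Does Marginal Coverage Permit Extrapolation from Non-Gaussian Sources?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models built from low-order interactions are often applied to feature combinations that never occur in training. Quantitative guarantees for this kind of extrapolation with continuous features have relied on Gaussian structure, or on two-sided density bounds that typically deteriorate exponentially with the dimension. We determine the cost of extrapolation for a broad class of non-Gaussian sources. Let the model be a sum of $N$ arbitrary functions of $k$ features each, and let the corresponding target marginals be at most $C$ times the source marginals. We prove that the worst-case ratio of target error to source error is of order $CN$ for all large $C$, with constants independent of the dimension. This holds for every well-conditioned log-concave source, and for continuous spin systems with bounded local interactions at any temperature. For well-conditioned log-concave sources we also prove a dimension-free, two-sided Parseval inequality for the functional ANOVA decomposition, with the sharp constant in the additive case. Finally, log-concavity alone is not enough: without either smoothness or strong convexity of the potential, the ratio can be infinite in three dimensions.

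## 1 Introduction

The standard analysis of covariate shift multiplies the source error by the density ratio between target and source. In high dimension this ratio is usually exponentially large or infinite, even when every small group of features takes familiar values. For a model of the form

$$f(x)=\sum_{S}g_S(x_S),\qquad |S|=k,$$

it is natural to ask only for coverage of the marginals of the groups $x_S$. The obstacle is cancellation. Training controls the error of the sum, and large errors in individual terms may cancel on the source but add up on the target.

Dong and Ma (2023) ruled out such cancellation for additive models ($k=1$) with pairwise Gaussian features and well-conditioned covariance. Their proof uses Hermite polynomials, which diagonalize all pairwise conditional expectations at once. A general source has no such basis. The classical alternative (Stone, 1994) assumes a joint density bounded above and below on a cube. Those bounds are exponential in the dimension even for a nearest-neighbor chain. This leaves the following question.

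> *Does marginal coverage give extrapolation at polynomial cost when the features are neither Gaussian nor nearly independent?*

We show that it does, and we find the order of the cost. We assume a bounded Hessian of the log-density and two conditions on single coordinates. We assume no convexity, mixing or weak coupling.

The same cancellation matters when the goal is to recover the terms of the model. This leads to a second question.

> *Does a small prediction error force small errors in all components, uniformly in the dimension?*

The answer is yes for well-conditioned log-concave sources.

**Our contributions.** First, we bound the error ratio by $O(CN)$ for all regular sources (Theorem 1). We prove a matching lower bound for each source in our two main families and each interaction pattern (Theorem 2). Second, we prove a dimension-free norm equivalence for the ANOVA decomposition under well-conditioned log-concave sources (Theorem 3). Third, we show that neither Hessian bound can be dropped in the log-concave case (Theorem 4). To our knowledge, these are the first dimension-free bounds of this kind for general well-conditioned log-concave sources.

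## 2 Preliminary

**Sources.** A source is a probability measure $\mu(dx)=e^{-V(x)}dx$ on $\Omega=\prod_{i=1}^d\Omega_i$. Each $\Omega_i$ is a closed interval, possibly unbounded, and $V\in C^2(\Omega)$. We write $V_i=\partial_iV$ and $V_{ij}=\partial_i\partial_jV$. The marginal of $x_S$ is $\mu_S$. Unless indicated otherwise, norms, inner products and expectations refer to $\mu$.

**Interaction models.** Let $\mathcal G$ be a family of $N\ge1$ subsets of $[d]$, each of size $k$. The class $\mathcal F_{\mathcal G}$ consists of the functions $f=\sum_{S\in\mathcal G}g_S(x_S)$ in $L^2(\mu)$ whose terms are locally square-integrable. No smoothness of the terms is assumed. We say that $f$ has *order $k$* if it has this form for some such family.

A square-integrable function $g(x_S)$ is *pure on $S$* if $\mathbb E[g\mid x_{S\setminus i}]=0$ for every $i\in S$. Constants are pure on $\emptyset$. An *ANOVA decomposition* of $f$ is a representation $f=\sum_{|S|\le k}f_S$ with each $f_S$ pure on $S$.

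**Coverage and error ratio.** A probability measure $\nu$ is *$C$-covered* if $\nu_S\le C\mu_S$ for all $S\in\mathcal G$. It may be singular with respect to $\mu$. Define

$$\rho(\mu,\mathcal G,C)=\sup_{\nu\ C\text{-covered}}\ \sup_{f\in\mathcal F_{\mathcal G},\ \|f\|>0}\ \frac{\mathbb E_\nu f^2}{\mathbb E_\mu f^2}.$$

In applications, $f$ is the difference between a learned predictor and the regression function.

**Asymptotic notation.** The parameter $\kappa\ge1$ is introduced below. The letter $K$ denotes a constant that may change between occurrences and is at most $c_k\kappa^{c_k}$, where $c_k$ depends only on $k$. It never depends on $d$, $N$ or $C$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 3 Extrapolation under Marginal Coverage

### 3.1 Regular Sources

**Definition 1.** A source on a compact box is *$\kappa$-regular* if the following hold everywhere.

- **(R1)** $\|\nabla^2V\|_{\mathrm{op}}\le\kappa$.
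- **(R2)** For all $J\subseteq[d]$ and $i\notin J$, the law of $x_i$ given $x_J$ satisfies the Poincaré inequality $\operatorname{Var}(g)\le\kappa\,\mathbb E(g')^2$.
- **(R3)** For all $J\subseteq[d]$ and $i\in J$, $\operatorname{Var}(V_i\mid x_J)\le\kappa$.

A general source is $\kappa$-regular if $\Omega$ is an increasing union of compact boxes and the source conditioned on each box is $\kappa$-regular.

On a box, all three conditions are preserved when some coordinates are fixed.

**Example 1 (Well-conditioned log-concave sources).** Suppose $\Omega=\mathbb R^d$ and $I\preceq\nabla^2V\preceq\kappa I$. The lower bound $I$ is a normalization, so $\kappa$ is the condition number. On any box, all marginals and their conditionals are 1-strongly log-concave, and hence have Poincaré constant at most 1 (Prékopa, 1973; Brascamp and Lieb, 1976). This gives (R2). The negative log-density $\bar V$ of the marginal of $x_J$ satisfies

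$$\nabla\bar V=\mathbb E[\nabla_JV\mid x_J],\qquad \nabla^2\bar V=\mathbb E[\nabla_J^2V\mid x_J]-\operatorname{Cov}(\nabla_JV\mid x_J).\tag{1}$$

Convexity of $\bar V$ then gives (R3).

**Example 2 (Spin systems at any temperature).** Suppose $\Omega=[0,1]^d$, $|V_i|\le B$ for all $i$, and $\|\nabla^2V\|_{\mathrm{op}}\le B$. This includes $V=\frac12x^\top Jx$ for any symmetric $J$ with $\max_i\sum_j|J_{ij}|\le B$, however large $B$ is. Every one-dimensional conditional log-density is $B$-Lipschitz. Comparison with the uniform law gives (R2) with constant $e^B$, so the source is $e^B$-regular.

### 3.2 Theoretical Analysis

**Theorem 1 (Upper bound).** For every $\kappa$-regular source, every $\mathcal G$ and every $C\ge1$,

$$\rho(\mu,\mathcal G,C)\le K\,C\,N.$$

The proof is in Appendix C. It studies the residual $P_Sf$ left after approximating $f$ by sums of functions that each ignore some coordinate of $S$. For independent features, the projections $P_S$ commute, and $\sum_{|S|\le k}\|P_Sf\|^2\le2^k\|f\|^2$ for every $f$ of order $k$. We recover this inequality, with a constant $K$, when they do not commute. The key step writes the inner product of two residuals as a signed Hessian term plus errors whose squares can be summed. Keeping the signs is what removes the dimension.

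**Remark 1 (Learning guarantee).** Theorem 1 applies to every estimator. Suppose labels lie in $[-1,1]$, and a finite class $\mathcal F\subseteq\mathcal F_{\mathcal G}$ of $[-1,1]$-valued functions contains the regression function. With probability $1-\delta$, least squares on $n$ source samples has squared source error $O(\log(|\mathcal F|/\delta)/n)$. Its error on all $C$-covered targets simultaneously is then $O(KCN\log(|\mathcal F|/\delta)/n)$.

**Remark 2 (Copulas).** The ratio $\rho$ is unchanged by smooth invertible transformations of individual features. The theorem therefore also covers sources with the copula of a regular source, including heavy-tailed ones.

### 3.3 Lower Bound

**Theorem 2 (Lower bound).** For every source in Example 1 or Example 2, every $\mathcal G$ and every $C\ge K$,

$$\rho(\mu,\mathcal G,C)\ge CN/K.$$

The proof is in Appendix E.1.

**Remark 3 (Tightness).** For fixed $k$ and $\kappa$, Theorems 1 and 2 give $\rho=\Theta(CN)$ for each individual source in these families. With all interactions of order $k$ present, this is $\Theta(Cd^k)$. Dependence among the features costs only a constant factor relative to independence.

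## 4 Component Recovery under Log-Concave Sources

In the log-concave case, the components are orthogonal up to constants.

**Theorem 3 (Dimension-free Parseval inequality).** Let $\mu$ be as in Example 1. Every $f$ of order $k$ has a unique ANOVA decomposition, and

$$\frac1K\sum_{|S|\le k}\|f_S\|^2\ \le\ \|f\|^2\ \le\ K\sum_{|S|\le k}\|f_S\|^2.$$

For $k=1$ one can take $K=\kappa$, and no smaller constant works for all such sources in all dimensions.

The proof is in Appendix D. Applied to an estimation error, the left inequality converts any prediction rate into the same rate for the total squared error of the components. It also implies population compatibility conditions of the kind assumed for sparse additive models (Meier et al., 2009; Koltchinskii and Yuan, 2010), with no restriction on sparsity.

## 5 Log-Concave Sources without Regularity

One might expect log-concavity and a nondegenerate covariance to suffice. They do not.

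**Theorem 4 (Both Hessian bounds are needed).** Let $d=3$ and let $\mathcal G$ consist of all pairs. For a universal constant $C_0$, each of the following families contains a measure $\mu$ with $\rho(\mu,\mathcal G,C_0)=\infty$:

1. standard Gaussians conditioned on a convex polytope with nonempty interior;
2. sources on $\mathbb R^3$ with $0\preceq\nabla^2V\preceq3I$.

The proof is in Appendix E.2. The first family is strongly log-concave but not smooth. The second is smooth but need not be strongly log-concave. In both examples, a rare value of one feature makes the other two nearly collinear.

## 6 Conclusion

Marginal coverage permits extrapolation from every regular source, at a cost at most linear in the coverage constant and the number of interactions. This order is attained throughout our two main families. Under well-conditioned log-concavity, the individual components are also recoverable with dimension-free constants.

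**Limitations.** For $k\ge2$ we do not determine the optimal dependence of $K$ on $k$ and $\kappa$. Regularity is a sufficient condition, and we do not characterize all sources with finite error ratio. Our results concern squared error and well-specified models.

# Appendix

## A Related Work

**Extrapolation beyond density ratios.** The closest work is Dong and Ma (2023), who formulated extrapolation of additive models under marginal overlap. They treat discrete features under a spectral condition, pairwise Gaussian features, and two Gaussian blocks. Their pairwise Gaussian result needs no joint density, so it is not contained in ours. Simchowitz et al. (2023) study bilinear models under combinatorial shift. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials. Our terms are arbitrary functions, so arguments based on degree do not apply.

**Functional ANOVA with dependent inputs.** The decomposition into pure components goes back to Stone (1994) and Hooker (2007). Chastaing et al. (2012) establish it when the density dominates suitable products of its marginals. Ferrere et al. (2026) construct Riesz bases for densities on a cube that are bounded above and below. These hypotheses fail for many sources in Example 1. Guo and Zhang (2022) compute the extreme eigenvalues of nonlinear correlation matrices for pairwise Gaussian vectors. This gives the Gaussian, additive case of Theorem 3.

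**Additive rewards.** Marginal coverage also suffices for evaluating additive rewards under factored logging policies (Swaminathan et al., 2017) and along Markov trajectories (Jia et al., 2025). These results use exact conditional independence, which our sources lack.

**Techniques.** Our integration by parts is a form of Bochner's method (Bakry and Émery, 1985), which Boudou et al. (2006) adapted to resampling dynamics to bound spectral gaps from below. We use it in the opposite direction, on functions of bounded order. Lemma 1 follows the pattern of the Lions–Nečas lemma, which recovers a function from a negative Sobolev norm of its derivative. The operators in Lemma 3 play the role of the second fundamental form in curvature formulas for subbundles, as in Berndtsson (2009). Inequality (8) and its proof by triangular fields are the linearization of a result of Ascolani et al. (2024).

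## B Technical Lemmas

Throughout this appendix, $\mu$ is $\kappa$-regular on a compact box. Thus $L^2(\mu)$ and $L^2(dx)$ have equivalent norms. We use this equivalence only for qualitative statements.

### B.1 Projections and Integration by Parts

A function is *free of $x_i$* if it does not depend on $x_i$. Let $E_i$ be conditional expectation given all coordinates except $x_i$. Define

$$\mathcal L_S=\sum_{i\in S}\{g\in L^2:\ g\text{ is free of }x_i\},\qquad \mathcal H_S=\mathcal L_S^\perp=\bigcap_{i\in S}\ker E_i.$$

Let $P_S$ be the orthogonal projection onto $\mathcal H_S$. Then $P_\emptyset$ is the identity, and $\mathcal H_T\subseteq\mathcal H_S$ whenever $S\subseteq T$.

Let $M_i$ be the uniform average over $x_i$, and let $\partial_S=\prod_{i\in S}\partial_i$. The ANOVA decomposition for the uniform measure gives

$$\mathcal L_S=\ker\prod_{i\in S}(1-M_i)=\{g\in L^2:\partial_Sg=0\text{ as a distribution}\}.$$

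In particular, $\mathcal L_S$ is closed and does not depend on $V$.

Put $\delta_iu=-\partial_iu+V_iu=-e^V\partial_i(e^{-V}u)$. Let $\mathcal D_i$ be the set of $u\in L^2$ with $\partial_iu\in L^2$ that vanish at both endpoints of $\Omega_i$. For $u\in\mathcal D_i$ and $\varphi,\partial_i\varphi\in L^2$,

$$\langle\delta_iu,\varphi\rangle=\langle u,\partial_i\varphi\rangle,\qquad E_i\delta_iu=0,\qquad \|u\|\le\sqrt\kappa\,\|\delta_iu\|.\tag{2}$$

The first two statements are integration by parts. For the third, take $\varphi$ with $\partial_i\varphi=u$ and $E_i\varphi=0$. Then $\|\varphi\|\le\sqrt\kappa\|u\|$ by (R2).

If $E_iv=0$, define

$$A_iv=-e^{V}\int_{\min\Omega_i}^{x_i}e^{-V}v\,dx_i.\tag{3}$$

Then $A_iv\in\mathcal D_i$, $\delta_iA_iv=v$, and $\|A_iv\|\le\sqrt\kappa\|v\|$. By Fubini's theorem, $A_i$ maps $\mathcal H_{S\cup i}$ into $\mathcal H_S$ for $i\notin S$.

We need two facts about a coordinate $j\notin S$.

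**(F1)** *If $\partial_jg\in L^2$, then $\partial_jP_Sg\in L^2$. Moreover, $P_S\mathcal D_j\subseteq\mathcal D_j$.*

The operator $P_S$ acts separately on each slice obtained by fixing the coordinates outside $S$. On a slice,

$$1-P_S=(\Pi e^{-V}\Pi)^{-1}\Pi e^{-V},\qquad \Pi=1-\prod_{i\in S}(1-M_i),$$

where the inverse is taken on the range of $\Pi$. This operator is continuously differentiable, in operator norm, as a function of the fixed coordinates. Both claims follow from the product rule.

**(F2)** *Suppose $\partial_jg\in L^2$. If $g\in\mathcal L_S$, then $\partial_jg\in\mathcal L_S$. If $g\in\mathcal H_S$, then $\delta_jg\in\mathcal H_S$.*

Indeed, $\partial_j$ commutes with $M_i$ for $i\in S$, and $g\in\mathcal H_S$ means that $M_i(e^{-V}g)=0$ for all $i\in S$.

### B.2 Extracting One Component

**Lemma 1.** If $|S|\le k$ and $g$ is pure on $S$, then $\|g\|\le K\|P_Sg\|$.

*Proof.* The cases $S=\emptyset$ and $S=[d]$ are immediate. Otherwise write $x=(z,y)$ with $z=x_S$. Let $p(y\mid z)=e^{-W(z,y)}$ be the conditional density.

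*Step 1: a smooth kernel dominated by $p$.* By (1), (R1) and (R3),

$$\mathbb E[|\nabla_zW|^2\mid z]\le k\kappa,\qquad \nabla_z^2W\preceq(k+2)\kappa I.$$

Let $q_z$ be $p(\cdot\mid z)$ conditioned on $|\nabla_zW(z,y)|^2\le2k\kappa$. This event has probability at least $1/2$. Taylor's theorem gives, for $z'\in\Omega_S$ with $|z'-z|\le\sqrt{k/\kappa}$,

$$q_z(y)\le2e^{\sqrt2k+k(k+2)/2}\,p(y\mid z').$$

Let $\chi$ be a smooth probability density supported in $[0,\kappa^{-1/2}]^S$ with $\int|\partial_U\chi|\le K$ for all $U\subseteq S$. Let $\pi$ be the nearest-point map onto $\Omega_S$, and set

$$G(z,y)=\int\chi(w-z)\,q_{\pi(w)}(y)\,dw.$$

This kernel is smooth in $z$. Since $|\pi(w)-z|\le|w-z|$, it satisfies

$$\int G(z,y)\,dy=1,\qquad |\partial_UG(z,y)|\le K\,p(y\mid z)\quad\text{for all }U\subseteq S.$$

*Step 2: a formula for $\partial_Sg$.* Let $F=P_Sg$. Since $F-g\in\mathcal L_S$, we have $\partial_SF(\cdot,y)=\partial_Sg$ as distributions in $z$, for almost every $y$. The product rule gives

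$$G\,\partial_SF=\sum_{U\subseteq S}(-1)^{|U|}\partial_{S\setminus U}(F\,\partial_UG).$$

Integrating over $y$ yields

$$\partial_Sg=\sum_{U\subseteq S}(-1)^{|U|}\partial_{S\setminus U}h_U,\qquad h_U(z)=\int F\,\partial_UG\,dy.$$

By Step 1, $|h_U|\le K\,\mathbb E[|F|\mid z]$. Hence $\|h_U\|\le K\|F\|$.

*Step 3: integration.* For $i\in S$, let $I_i$ send a function of $x_S$ to its antiderivative in $x_i$ with conditional mean zero given $x_{S\setminus i}$. By (R2), $\|I_i\|\le\sqrt\kappa$. Let $I_U$ be the composition of the $I_i$, $i\in U$, in any order. Distributional derivatives commute, so $\partial_UI_U$ is the identity. Therefore

$$\tilde g=\sum_{U\subseteq S}(-1)^{|U|}I_Uh_U$$

satisfies $\partial_S\tilde g=\partial_Sg$ and $\|\tilde g\|\le K\|F\|$. The difference $\tilde g-g$ is a sum of functions of proper subsets of $x_S$, so it is orthogonal to $g$. Thus $\|g\|\le\|\tilde g\|$. ∎

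**Lemma 2.** If $|T|\le k$, every $\ell\in\mathcal L_T$ can be written as $\sum_{t\in T}\ell_t$, with $\ell_t$ free of $x_t$ and $\|\ell_t\|\le K\|\ell\|$.

*Proof.* We use induction on $|T|$, the case $|T|\le1$ being trivial. Write $T=S\cup j$ with $j\notin S$. Then $\ell=g+\ell'$, where $g$ is free of $x_j$ and $\ell'\in\mathcal L_S$.

The members of $\mathcal L_S$ that are free of $x_j$ form a closed subspace. Move the projection of $g$ onto this subspace into $\ell'$. For almost every value of the coordinates outside $T$, the new $g$ is pure on $S$ under the conditional law of $x_T$. Apply Lemma 1 to these conditional laws and integrate:

$$\|g\|\le K\|P_Sg\|=K\|P_S\ell\|\le K\|\ell\|.$$

Set $\ell_j=g$ and apply the induction hypothesis to $\ell'=\ell-g$. ∎

### B.3 Summing over Components

In Lemmas 3–5, fix $S$ with $|S|\le k-1$. The indices $i,j$ range over the complement of $S$. Define

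$$B_j=(1-P_S)\,V_j\,P_S,$$

where $V_j$ acts by multiplication. We repeatedly use a consequence of (R1): every row of the Hessian has Euclidean norm at most $\kappa$ at every point.

**Lemma 3.** For all $u\in L^2$, $\sum_j\|B_ju\|^2\le K\|u\|^2$. In particular, $\|B_j\|\le K$.

*Proof.* We may assume $u\in\mathcal H_S$. Fix $j$ and split $\ell=B_ju$ by Lemma 2. For each $s\in S$ we have $u=\delta_sA_su$. By (2),

$$\|\ell\|^2=\langle V_ju,\ell\rangle=\sum_{s\in S}\langle\delta_sA_su,V_j\ell_s\rangle=\sum_{s\in S}\langle V_{sj}A_su,\ell_s\rangle.$$

Hence $\|B_ju\|^2\le K\sum_{s\in S}\|V_{sj}A_su\|^2$. Sum over $j$ and use the row bound. ∎

**Lemma 4.** Let $i\ne j$, let $v\in\mathcal H_{S\cup i}\cap\mathcal L_{S\cup\{i,j\}}$, and put $u=A_iv$. Then $\partial_jv\in L^2$, $\partial_ju\in\mathcal D_i$, and

$$\partial_jv=\delta_i\partial_ju+V_{ij}u,\qquad \|\partial_ju\|\le K\big(\|B_ju\|+\|V_{ij}u\|\big).\tag{4}$$

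*Proof.* Let $T=S\cup i$. Write $v=g+\ell$, with $g$ free of $x_j$ and $\ell\in\mathcal L_T$. Then $v=P_Tg$, so $\partial_jv\in L^2$ by (F1). By (F2), $\partial_jv=\partial_j\ell\in\mathcal L_T$.

Differentiating (3) shows that $q=\partial_ju$ belongs to $\mathcal D_i$. Differentiating $v=\delta_iu$ gives the identity in (4).

Split $q=q_0+q_1$, where $q_1=P_Sq$. Both parts lie in $\mathcal D_i$ by (F1). Since $u\in\mathcal H_S$, (F2) gives $-q+V_ju\in\mathcal H_S$. Therefore

$$q_0=(1-P_S)V_ju=B_ju.$$

Next, (F2) and (2) give $\delta_iq_1\in\mathcal H_T$ and $\partial_iq_0\in\mathcal L_S\subseteq\mathcal L_T$. Applying $P_T$ to the identity in (4) yields

$$\delta_iq_1=-P_T(V_iq_0+V_{ij}u)=-P_T(B_i^*q_0+V_{ij}u).$$

The last equality uses $P_T=P_TP_S$ and $q_0=(1-P_S)q_0$. By (2) and Lemma 3, $\|q_1\|\le K(\|q_0\|+\|V_{ij}u\|)$. ∎

**Lemma 5.** For $f\in L^2$, put $v_i=P_{S\cup i}f$ and $r_{ij}=P_{S\cup\{i,j\}}f$. Let $a=\sum_i\|v_i\|^2$ and $b=\sum_{i\ne j}\|r_{ij}\|^2$, the latter over ordered pairs. Then

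$$\Big\|\sum_iv_i\Big\|^2\le K(a+b).$$

*Proof.* For $i\ne j$, define

$$v_{ij}=v_i-r_{ij},\qquad u_i=A_iv_i,\qquad e_{ij}=A_ir_{ij},\qquad u_{ij}=u_i-e_{ij}.$$

The function $v_{ij}$ satisfies the hypothesis of Lemma 4, and $u_{ij}=A_iv_{ij}$. Both $v_{ij}$ and $v_{ji}$ are orthogonal to $r_{ij}$. Using (2), then (4), then (2) again,

$$\begin{aligned}\langle v_i,v_j\rangle-\|r_{ij}\|^2&=\langle v_{ij},\delta_ju_{ji}\rangle=\langle\partial_jv_{ij},u_{ji}\rangle\\&=\langle\partial_ju_{ij},\partial_iu_{ji}\rangle+\langle V_{ij}u_{ij},u_{ji}\rangle.\end{aligned}\tag{5}$$

We sum the two terms over $i\ne j$. Note that $\sum_i\|u_i\|^2\le\kappa a$ and $\sum_{i\ne j}\|e_{ij}\|^2\le\kappa b$.

By Cauchy–Schwarz, Lemmas 3 and 4, and the row bound, the first sum is at most

$$\sum_{i\ne j}\|\partial_ju_{ij}\|^2\le K\sum_{i\ne j}\big(\|B_ju_i\|^2+\|V_{ij}u_i\|^2+\|e_{ij}\|^2\big)\le K(a+b).$$

The second sum equals

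$$\sum_{i\ne j}\langle V_{ij}u_i,u_j\rangle-2\sum_{i\ne j}\langle V_{ij}u_i,e_{ji}\rangle+\sum_{i\ne j}\langle V_{ij}e_{ij},e_{ji}\rangle.$$

The off-diagonal part of the Hessian has operator norm at most $2\kappa$, so the first piece is at most $2\kappa^2a$. By the row bound, the second is at most $2\kappa^2\sqrt{ab}$ in absolute value. The third is at most $\kappa^2b$. Summing (5) and adding the diagonal terms proves the lemma. ∎

**Proposition 1.** If $f$ has order $k$, then $\sum_{|S|\le k}\|P_Sf\|^2\le K\|f\|^2$.

*Proof.* Let $\mathcal E_r=r!\sum_{|S|=r}\|P_Sf\|^2$. Then $\mathcal E_0=\|f\|^2$. Also $\mathcal E_{k+1}=0$, because each term of $f$ is free of some coordinate in any set of size $k+1$.

For $|S|=r\le k-1$, Lemma 5 gives

$$a=\Big\langle P_Sf,\sum_iv_i\Big\rangle\le\|P_Sf\|\sqrt{K(a+b)}.$$

Sum over these sets with weight $r!$. The weighted sums of $a$ and $b$ are $\mathcal E_{r+1}$ and $\mathcal E_{r+2}$. By Cauchy–Schwarz,

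$$\mathcal E_{r+1}^2\le K\,\mathcal E_r\,(\mathcal E_{r+1}+\mathcal E_{r+2}).$$

At $r=k-1$ this gives $\mathcal E_k\le K\mathcal E_{k-1}$. Downward induction gives $\mathcal E_{r+1}\le K\mathcal E_r$ for all $r\le k-1$. Hence $\mathcal E_r\le K\mathcal E_0$ for all $r\le k$. ∎

## C Proof of the Extrapolation Upper Bound

Let $\mathcal S$ be the family of all subsets of members of $\mathcal G$, so $|\mathcal S|\le2^kN$. We first show that each $f\in\mathcal F_{\mathcal G}$ has an ANOVA decomposition indexed by $\mathcal S$ with

$$\sum_{S\in\mathcal S}\|f_S\|\le K\sqrt N\,\|f\|.\tag{6}$$

**Step 1: compact boxes.** Start with the largest sets. Subtract from each term its projection onto the closed space of sums of functions of proper subsets of its variables, and pass that projection to smaller sets. This produces an ANOVA decomposition indexed by $\mathcal S$.

If $T\not\supseteq S$, then $f_T\in\mathcal L_S$. Thus $P_Sf=\sum_{T\supseteq S}P_Sf_T$, and Lemma 1 gives

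$$\|f_S\|\le K\Big(\|P_Sf\|+\sum_{T\supsetneq S}\|f_T\|\Big).\tag{7}$$

Sum (7) over the sets of a given size, noting that each $T$ has at most $2^k$ subsets. Downward induction on the size gives $\sum_{S\in\mathcal S}\|f_S\|\le K\sum_{S\in\mathcal S}\|P_Sf\|$. Cauchy–Schwarz and Proposition 1 yield (6).

**Step 2: unbounded domains.** Let $\Omega^n\uparrow\Omega$ be the boxes of Definition 1, and let $f_S^n$ be the components obtained on $\Omega^n$. By (6), the functions $f_S^n\mathbf 1_{\Omega^n}$ are bounded in $L^2(\mu)$. Along a subsequence they converge weakly to functions $f_S$.

On each fixed box, $f_S$ depends only on $x_S$, and $\sum_Sf_S=f$. If $\varphi\in L^2(\mu)$ depends on a proper subset of $x_S$, then $\int_{\Omega^n}f_S^n\varphi\,d\mu=0$ for all $n$. So $f_S$ is pure. Weak lower semicontinuity of the norm gives (6).

**Step 3: change of measure.** Let $\nu$ be $C$-covered. The new representation of $f$ agrees with the original one $\nu$-almost everywhere, even if $\nu$ is singular. To see this, restrict to a box and expand every term in the ANOVA decomposition for the uniform measure. By uniqueness of that decomposition, equality of the two representations follows from finitely many almost-everywhere identities, each involving only $x_S$ for some $S\in\mathcal S$. These also hold under $\nu$, since $\nu_S\ll\mu_S$.

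Therefore

$$\|f\|_{L^2(\nu)}\le\sum_{S\in\mathcal S}\|f_S\|_{L^2(\nu)}\le\sqrt C\sum_{S\in\mathcal S}\|f_S\|\le K\sqrt{CN}\,\|f\|.$$

This proves Theorem 1. ∎

## D Proof of the Parseval Inequality

Assume $I\preceq\nabla^2V\preceq\kappa I$.

**Step 1: triangular fields.** Work on a compact box. Suppose each $u_i\in\mathcal D_i$ depends only on $x_{\le i}=(x_1,\dots,x_i)$. Integration by parts gives $\|\delta_iu_i\|^2=\|\partial_iu_i\|^2+\langle V_{ii}u_i,u_i\rangle$. For $i<j$, (2) gives $\langle\delta_iu_i,\delta_ju_j\rangle=\langle V_{ij}u_i,u_j\rangle$. Hence

$$\Big\|\sum_i\delta_iu_i\Big\|^2=\sum_i\|\partial_iu_i\|^2+\mathbb E[u^\top\nabla^2V\,u]\ \ge\ \frac1\kappa\sum_i\|\delta_iu_i\|^2.$$

Every centered $g\in L^2$ has such a representation $g=\sum_i\delta_iu_i$. Indeed, suppose $g_i=g-\sum_{j<i}\delta_ju_j$ has conditional mean zero given $x_{<i}$. Apply (3) for the marginal of $x_{\le i}$ to $\mathbb E[g_i\mid x_{\le i}]$. By (1), the resulting $u_i$ satisfies $\mathbb E[g_i-\delta_iu_i\mid x_{\le i}]=0$. After $d$ steps the remainder is zero.

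If $\varphi_i$ is free of $x_i$, then $\|g\|^2=\sum_i\langle g-\varphi_i,\delta_iu_i\rangle$. Cauchy–Schwarz now gives, for every $g\in L^2$,

$$\operatorname{Var}(g)\le\kappa\sum_i\|g-\varphi_i\|^2.\tag{8}$$

Exhausting $\mathbb R^d$ by boxes extends (8) to $\mathbb R^d$.

**Step 2: the right inequality.** On a box or on $\mathbb R^d$, pure functions satisfy

$$\Big\|\sum_{|S|=r}f_S\Big\|^2\le r!\,\kappa^r\sum_{|S|=r}\|f_S\|^2.\tag{9}$$

This is trivial for $r=0$. For $r\ge1$ the sum is centered, so (8) bounds its squared norm by $\kappa\sum_i\|\sum_{S\ni i}f_S\|^2$. Given $x_i$, each $f_S$ with $i\in S$ is pure on $S\setminus i$, and the conditional law obeys the same Hessian bounds. Induction proves (9). Summing over $r\le k$ proves the right inequality.

**Step 3: the left inequality.** On a box, (7) and Proposition 1 give $\sum_{|S|=k}\|f_S\|^2\le K\|f\|^2$. By (9), the remainder $f-\sum_{|S|=k}f_S$ has norm at most $K\|f\|$. It has order $k-1$, so induction gives the left inequality. The weak-limit argument of Appendix C then gives an ANOVA decomposition on $\mathbb R^d$ with the same bound.

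**Step 4: uniqueness.** Suppose an ANOVA decomposition of zero has a nonzero component. Choose $S$ maximal with $f_S\ne0$. Then $S\ne\emptyset$. Fixing almost any value of the remaining coordinates expresses $f_S$ as a sum of locally square-integrable functions of proper subsets of $x_S$.

The marginal $\mu_S$ obeys the same Hessian bounds, by (1) and Prékopa's theorem. Step 3 for $\mu_S$ therefore gives such a sum with all terms in $L^2(\mu_S)$. Purity makes $f_S$ orthogonal to itself, a contradiction.

**Step 5: the additive case.** For $k=1$, (9) gives the right inequality with constant $\kappa$. For the left one, work on a box. Obtain $u_i(x_i)$ from $f_i$ by (3) for the marginal of $x_i$, and let $w=\sum_i\delta_iu_i$. Then $\mathbb Ew=0$ and $\langle f,w\rangle=\sum_i\|f_i\|^2$.

Apply the identity in Step 1, first to $\mu$ and then to each 1-strongly log-concave marginal:

$$\|w\|^2\le\kappa\sum_i\big(\|u_i'\|^2+\|u_i\|^2\big)\le\kappa\sum_i\|f_i\|^2.$$

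Thus $\sum_i\|f_i\|^2\le\kappa\operatorname{Var}(f)$. This passes to $\mathbb R^d$ as before.

For sharpness, take the centered Gaussian with covariance $I-(1-1/\kappa)\mathbf 1\mathbf 1^\top/d$, and let $f=\sum_ix_i$. Then $\|f\|^2=d/\kappa$, while $\sum_i\|f_i\|^2=d-1+1/\kappa$. Let $d\to\infty$. ∎

## E Lower Bounds

### E.1 Proof of Theorem 2

We first find $z$ and $1\le b\le K$ such that the cube $z+[0,1/b]^d$ lies in $\Omega$, and every $k$-dimensional marginal density lies in $[1/b,b]$ on the projection of this cube.

In Example 2, take $z=0$ and $b=e^{kB}=\kappa^k$.

In Example 1, let $z$ be the mean of $\mu$, and let $\bar V$ be the negative log-density of $\mu_S$. Each coordinate has variance at most 1. Jensen's inequality and the Gaussian maximum-entropy bound give

$$\bar V(z_S)\le\mathbb E\bar V\le\tfrac k2\log(2\pi e).$$

Since $\mathbb E\nabla\bar V=0$ and $\nabla\bar V$ is $\kappa$-Lipschitz, $|\nabla\bar V(z_S)|\le\kappa\sqrt k$. So $|\bar V-\bar V(z_S)|\le2k$ on $z_S+[0,1/\kappa]^k$. This bounds the density from below. Since this cube has mass at most 1, the density on it is also at most $e^{4k}\kappa^k$.

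Now let $C\ge b(2b)^k$ and $t=(b/C)^{1/k}$, so $2t\le1/b$. Let $\psi_i$ equal $1$ on $[z_i,z_i+t)$, equal $-1$ on $[z_i+t,z_i+2t]$, and vanish elsewhere. For $\sigma\in\{\pm1\}^d$, set

$$f_\sigma=\sum_{S\in\mathcal G}\prod_{i\in S}\sigma_i\psi_i(x_i).$$

Averaging over uniform $\sigma$ removes the cross terms in $\|f_\sigma\|^2$. Hence some $\sigma$ satisfies

$$\|f_\sigma\|^2\le Nb(2t)^k=2^kb^2N/C.$$

Let $\nu$ be uniform on the cube where $\sigma_i\psi_i=1$ for all $i$. Its $k$-dimensional marginals have density $t^{-k}=C/b$, so it is $C$-covered. On this cube $f_\sigma=N$. The error ratio is at least $CN/(2^kb^2)$. ∎

### E.2 Proof of Theorem 4

Write the three coordinates as $(x,y,z)$.

**Part 1.** Condition the standard Gaussian on the polytope $\{(x,y,z)\in[0,1]^3:|y-z|\le x\}$. The resulting density lies between two positive constants on the polytope. On $[0,1]^2$, the marginal densities of $(x,y)$ and $(x,z)$ are $\gtrsim x$, and that of $(y,z)$ is $\gtrsim1-|y-z|$.

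Under $\nu$, let the coordinates be independent. Give $x$ the density $2x$ on $[0,1]$, and let $y,z$ be uniform on $[0,1/2]$. This target is $C_0$-covered for a universal $C_0$. The function

$$f_t=\mathbf 1\{x\le t\}\,y-\mathbf 1\{x\le t\}\,z$$

has order 2. Since $\mu(x\le t)\lesssim t^2$ and $|f_t|\le t$ on the polytope, $\mathbb E_\mu f_t^2\lesssim t^4$. On the other hand, $\mathbb E_\nu f_t^2=t^2/24$. Let $t\to0$.

**Part 2.** Up to an additive normalizing constant, take

$$V=\sqrt{1+x^2+y^2}+\tfrac12(z-y)^2.$$

Then $0\preceq\nabla^2V\preceq3I$, and $z-y$ is a standard Gaussian independent of $(x,y)$.

For $R\ge1$, let $\lambda_R$ have constant density $e^{-R}/\sqrt R$ on $[R,R+1]\times[0,\sqrt R]^2$. Its total mass is $\varepsilon_R=\sqrt R\,e^{-R}<1$. Put $\nu_R=(1-\varepsilon_R)\mu+\lambda_R$.

All pairwise marginal densities of $\lambda_R$ are at most $e^{-R}$. On their supports, the corresponding densities of $\mu$ are $\gtrsim e^{-R}$:

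- For $(x,y)$, use $\sqrt{1+x^2+y^2}\le R+3$, which holds when $R\le x\le R+1$ and $|y|\le\sqrt R+1$.
- For $(x,z)$, use the same bound and integrate over $y\in[z,z+1]$.
- For $(y,z)$, integrate over $x\in[0,1]$ to get a density $\gtrsim e^{-\sqrt R-R/2}\gtrsim e^{-R}$.

So $\nu_R$ is $C_0$-covered, with $C_0$ independent of $R$.

Let $f_R=\mathbf 1\{R\le x\le R+1\}(z-y)$, which has order 2. Since $\sqrt{R^2+y^2}\ge R+\frac13\min\{y^2/R,|y|\}$,

$$\mathbb E_\mu f_R^2=\mu(R\le x\le R+1)\lesssim\varepsilon_R.$$

In contrast, $\mathbb E_{\nu_R}f_R^2\ge\int f_R^2\,d\lambda_R=\varepsilon_RR/6$. Let $R\to\infty$. ∎
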